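\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{booktabs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{cleveref}

\begin{document}
\title{A Computer-Free Verification of 23 Points With No 6-Hole or 7-Gon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{23 Points With No 6-Hole or 7-Gon}
\institute{}
\maketitle

\begin{abstract}
The largest planar set in general position with no empty convex hexagon and no convex heptagon has 23 points. The upper bound is due to Heule and Scheucher, and the lower bound to Krapivin, Przybocki, and Heule, who found a witness and checked it by computer. We give a proof of the lower bound that can be checked by hand. We split their witness into three arms, each separated from the other two by a line. A short table then restricts how a convex polygon can pass through an arm, and a separation rule locates points inside the polygon. We quote the upper bound, whose proof remains computational.
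\end{abstract}

\section{Introduction}

Computer search has settled several extremal problems in discrete geometry, but the configurations it finds seldom come with an argument that a reader can follow. In this paper, we supply such an argument for a recent result on the happy ending problem of Erd\H{o}s and Szekeres~\cite{es}.

We consider finite sets $S \subset \mathbb{R}^2$ in \emph{general position}, meaning that no line contains three of their points. A \emph{$k$-gon} of $S$ consists of $k$ points of $S$ in convex position. It is a \emph{$k$-hole} if its convex hull contains no other point of $S$. Krapivin, Przybocki, and Heule~\cite{kph} completed the proof of the following theorem by finding the set $P$ in \Cref{fig:23}.

\begin{theorem} \label{thm:23}
The maximum size of a set in general position in $\mathbb{R}^2$ with no 6-hole and no 7-gon is 23.
\end{theorem}

\begin{figure}[t]
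\centering
\begin{tikzpicture}[x=0.012cm,y=0.012cm,font=\scriptsize]
\foreach \i/\px/\py/\side in {1/389/0/right, 2/379/68/right, 3/359/93/below left, 4/358/107/left, 5/367/120/right, 6/317/192/left, 7/344/227/left, 8/379/257/right, 9/348/289/right}
  \fill[red!80!black] (\px,\py) circle[radius=1.5pt] node[\side] {$a_{\i}$};
\foreach \i/\px/\py/\side in {1/672/566/right, 2/648/541/left, 3/579/426/below, 4/476/398/below, 5/396/409/above, 6/325/451/above, 7/335/364/right}
  \fill[blue] (\px,\py) circle[radius=1.5pt] node[\side] {$b_{\i}$};
\foreach \i/\px/\py/\side in {1/0/501/above, 2/94/479/above, 3/143/409/below, 4/174/408/below, 5/234/412/above, 6/263/338/left, 7/268/325/below}
  \fill[black] (\px,\py) circle[radius=1.5pt] node[\side] {$c_{\i}$};
\end{tikzpicture}

\medskip
{\small
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
$i$ & $a_i$ & $b_i$ & $c_i$ \\
\midrule
1 & (389, 0)   & (672, 566) & (0, 501) \\
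2 & (379, 68)  & (648, 541) & (94, 479) \\
3 & (359, 93)  & (579, 426) & (143, 409) \\
4 & (358, 107) & (476, 398) & (174, 408) \\
5 & (367, 120) & (396, 409) & (234, 412) \\
6 & (317, 192) & (325, 451) & (263, 338) \\
7 & (344, 227) & (335, 364) & (268, 325) \\
8 & (379, 257) & & \\
9 & (348, 289) & & \\
\bottomrule
\end{tabular}}
\caption{The set $P$ from \cite{kph}, divided into three arms}
\label{fig:23}
\end{figure}

In \cite{kph}, candidate sets are tested by passing their orientations to a SAT solver, and no argument by hand is given for $P$. A direct test of the definitions would inspect $\binom{23}{6}+\binom{23}{7}=346{,}104$ subsets. We replace this machine verification with an elementary proof. We divide $P$ into three \emph{arms}, number each arm from the outside in, and use two observations:
\begin{enumerate}
\item Within an arm, a convex polygon first moves outward and then inward, and each of its edges there restricts its vertices in the other arms.
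\item If the line from a vertex to a later point of its arm separates two vertices outside that arm, then the later point is inside the polygon.
\end{enumerate}

Our simplification concerns the lower bound, which is the part of \Cref{thm:23} proved in \cite{kph}. From that paper we take only the coordinates of $P$. As in \cite{kph}, the upper bound is quoted from Heule and Scheucher~\cite{hs}; we do not simplify its proof.

In \Cref{sec-background}, we recall the background and state what has to be proved. In \Cref{sec-arms}, we introduce the arms, and in \Cref{sec-arcs}, we describe how a polygon can pass through one of them. \Cref{sec-two,sec-three} treat polygons that meet two and three arms. We discuss related work in \Cref{sec-related} and open questions in \Cref{sec-conclusion}.

\section{The Happy Ending Problem With Holes} \label{sec-background}

Every sufficiently large set in general position contains a $k$-gon~\cite{es}. The corresponding statement for $k$-holes holds for $k=5$ by work of Harborth~\cite{harborth} and for $k=6$ by work of Gerken~\cite{gerken} and Nicol\'as~\cite{nicolas}, while Horton~\cite{horton} showed that it fails for $k=7$. Overmars~\cite{overmars} found 29 points with no 6-hole, and Heule and Scheucher~\cite{hs} used a SAT solver to show that this is optimal. By the same method, they obtained the following bound.

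\begin{theorem}[{\cite[Theorem 2]{hs}}] \label{thm:upper}
Any 24 points in general position in $\mathbb{R}^2$ contain a 6-hole or a 7-gon.
\end{theorem}

This extends to larger sets: cut off 24 points with a line, and note that a hole of these points is a hole of the whole set. Thus, \Cref{thm:23} follows from the next statement, which we prove without a computer.

\begin{theorem} \label{thm:lower}
The set $P$ in \Cref{fig:23} is in general position and has no 6-hole and no 7-gon.
\end{theorem}

\section{Arms and Orientations} \label{sec-arms}

The \emph{arms} of $P$ are $A=\{a_1,\dots,a_9\}$, $B=\{b_1,\dots,b_7\}$, and $C=\{c_1,\dots,c_7\}$. We write $X=\{x_1,x_2,\dots\}$ for an arbitrary arm and use abbreviations such as $B_{\le 5}=\{b_1,\dots,b_5\}$. Define the \emph{height} of a point $(u,v)$ to be $v$ for the arm $A$, $-u-v$ for the arm $B$, and $-u$ for the arm $C$. In each case, the height increases strictly along $x_1,x_2,\dots$ and is larger still at every point of $P \setminus X$. In particular, a line separates each arm from the other two.

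For $i<j$, let $x_{ij}$ be the line directed from $x_i$ to $x_j$, and let $R(x_{ij})$ be the set of points of $P\setminus X$ on its right. \Cref{tab:right} gives these sets. Within the arms, the counterclockwise triples $ijk$ with $i<j<k$ are exactly the following:
\begin{equation} \label{eq:triples}
\begin{aligned}
A:\quad & 123,\ 124,\ 125,\ 126,\ 127,\ 136,\ 146,\ 156,\ 157,\ 256,\ 346,\ 347,\\
        & 35k \text{ and } 45k \ (6\le k\le 9),\quad 679,\quad i89 \ (i\le 7);\\
B:\quad & 123,\quad i57\ (i\le 4),\quad i67\ (i\le 5);\\
C:\quad & 134,\ 135,\ 136,\ 145,\ 234,\ 235,\ 236,\ 237,\ 245,\ 246,\ 247,\ 345.
\end{aligned}
\end{equation}

\begin{table}[t]
\centering
\caption{The points of the other arms to the right of each line}
\label{tab:right}
\begin{tabular}{l@{\qquad}l}
\toprule
$ij$ & $R(a_{ij})$ \\
\midrule
45, 68, 78 & $\{b_3\}$ \\
35, 38, 48, 67 & $B_{\le4}$ \\
18, 19, 28, 29, 34, 39, 49, 58, 59, 69, 79 & $B_{\le5}$ \\
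12 & $B_{\le6}$ \\
13, 14, 15, 17, 25, 27, 37, 47, 57 & $B$ \\
89 & $B\cup\{c_5\}$ \\
16 & $B\cup C_{\ge6}$ \\
24, 26, 36, 46 & $B\cup C_{\ge5}$ \\
56 & $B\cup C_{\ge4}$ \\
23 & $B\cup C_{\ge2}$ \\
\bottomrule
\end{tabular}

\medskip
\resizebox{\linewidth}{!}{%
\begin{tabular}{l@{\quad}l@{\qquad}l@{\quad}l}
\toprule
$ij$ & $R(b_{ij})$ & $ij$ & $R(c_{ij})$ \\
\midrule
46, 56 & $\emptyset$ & 57, 67 & $\{a_1,a_6\}$ \\
36, 45 & $C_{\le2}$ & 56 & $\{a_1,a_3,a_6\}$ \\
26 & $C_{\le3}$ & 23 & $A_{\le3}$ \\
16 & $C_{\le4}$ & 17, 24, 26, 27, 37, 46, 47 & $A_{\le7}$ \\
25, 34, 35, 37, 47 & $C_{\le5}$ & 13, 16, 36 & $A_{\le8}$ \\
15, 27 & $C_{\le6}$ & 14, 25 & $A$ \\
17, 24, 57 & $C$ & 12, 15 & $A\cup\{b_7\}$ \\
14 & $C\cup\{a_9\}$ & 34 & $A\cup\{b_4,b_7\}$ \\
12 & $C\cup\{a_7,a_9\}$ & 35 & $A\cup\{b_4,b_5,b_7\}$ \\
67 & $C\cup\{a_3,a_4,a_6,a_7\}$ & 45 & $A\cup\{b_3,b_4,b_5,b_7\}$ \\
13 & $C\cup A_{\ge4}$ & & \\
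23 & $C\cup A_{\ge3}$ & & \\
\bottomrule
\end{tabular}}
\end{table}

To check these data, sort the points higher than $x_i$ counterclockwise around $x_i$ by comparing slopes. Then $R(x_{ij})$ consists of the points of $P\setminus X$ that precede $x_j$, and $ijk$ is counterclockwise exactly when $x_j$ precedes $x_k$. For example, around $b_5$ we meet $b_6$, then all of $C$, then $b_7$, and then all of $A$. This gives $R(b_{56})=\emptyset$, $R(b_{57})=C$, and the triple $567$.

No $x_j$ ties with another point in these orders. Moreover, three points from different arms cannot be collinear, since the middle one could not be separated from the other two. Hence $P$ is in general position. We have no further use for the coordinates.

We traverse polygons counterclockwise and denote a sequence of points in an arm by its string of indices. A \emph{$k$-path} is a sequence of $k$ points in one arm that has monotone indices and turns left at every inner vertex. A path or edge is \emph{inward} if its indices increase and \emph{outward} if they decrease. Thus, the inward 3-paths are the triples in \eqref{eq:triples}, and for $i<j<k$, the sequence $kji$ is a path exactly when $ijk$ is not in \eqref{eq:triples}.

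\begin{lemma} \label{lem:rules}
Let $Q \subseteq P$ be the vertex set of a convex polygon, and suppose that $Q$ meets both $X$ and $P \setminus X$. The vertices in $X$ are consecutive, and they form an outward path followed by an inward path, sharing one vertex; either path may be just that vertex. Moreover, the following rules hold for $i<j$.
\begin{description}
\item[(E)] If $ij$ is an inward edge of $Q$, then $Q\setminus X$ is disjoint from $R(x_{ij})$. If $ji$ is an outward edge of $Q$, then $Q\setminus X\subseteq R(x_{ij})$.
\item[(S)] Suppose that $x_i\in Q$. If $x_j\in Q$ or $Q$ is a hole, then $x_{ij}$ does not separate two points of $Q\setminus X$.
\end{description}
\end{lemma}
\begin{proof}
The vertices in $X$ are consecutive because a line separates them from the others. Starting from a highest vertex, which is outside $X$, the height along the polygon falls and then rises. This gives the two paths. Rule (E) says that the polygon lies to the left of each of its edges.

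For (S), suppose that $x_{ij}$ separates $p,q\in Q\setminus X$. It crosses the segment $pq$ at a point higher than $x_j$, while $x_i$ is lower than $x_j$. Hence $x_j$ is inside the triangle $x_ipq$, so $x_j \notin Q$ and $Q$ is not a hole. \qed
\end{proof}

We also need a few triangles that have two vertices in the same arm.

\begin{lemma} \label{lem:inside}
Each point below lies inside the indicated triangles.
\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}l}
\toprule
Point & Triangle & Range \\
\midrule
$a_5$ & $a_3a_8b$ and $a_4a_8b_3$ & $b\in B_{\le4}$ \\
$a_7$ & $a_ia_9c$ & $i\le5$, \ $c\in C$ \\
$a_8$ & $a_ia_kb$ & $i\le5$, \ $k\in\{6,7,9\}$, \ $b\in\{b_1,b_2,b_4\}$ \\
$b_4$ & $b_3b_7a$ & $a\in A$ \\
$b_5$ & $b_ib_7c$ & $i\le3$, \ $c\in C_{\le5}$ \\
$b_6$ & $b_ib_5c$ & $i\le3$, \ $c\in C_{\le2}$ \\
$c_4$ & $c_ic_5a$ & $i\in\{1,3\}$, \ $a\in A$ \\
\bottomrule
\end{tabular}
\end{center}
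\end{lemma}
\begin{proof}
The point $x_j$ is inside $x_ix_kp$ if the triples $x_ix_kx_j$, $x_kpx_j$, and $px_ix_j$ have the same orientation. For $p \in P \setminus X$, this happens in each of the following situations:
\begin{itemize}
\item $i<j<k$, the triple $ijk$ is in \eqref{eq:triples}, and $p\in R(x_{ij})\cap R(x_{jk})$;
\item $i<j<k$, the triple $ijk$ is not in \eqref{eq:triples}, and $p\notin R(x_{ij})\cup R(x_{jk})$;
\item $i<k<j$, the triple $ikj$ is not in \eqref{eq:triples}, and $p\in R(x_{ij})\setminus R(x_{kj})$.
\end{itemize}
The first covers $a_5$, $b_5$, $c_4$, and $a_8$ with $k=9$. The second covers $a_7$ and $b_4$, and the third covers the rest. \qed
\end{proof}

\section{Description of the Arcs} \label{sec-arcs}

From now on, suppose for a contradiction that $Q$ is a 6-hole or a 7-gon of $P$. In particular, \emph{whenever we find that $|Q|=6$, we know that $Q$ is a hole.} The \emph{arcs} $\alpha$, $\beta$, and $\gamma$ are the sequences of vertices of $Q$ in $A$, $B$, and $C$. We also regard an arc as a set of indices, and we write $[i,j]=\{i,\dots,j\}$. An edge or path \emph{forces} a condition if the condition follows from (E) and \Cref{tab:right}. Whenever we name a separating line, we are applying (S). In this section, we show that every arc has at most four vertices.

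\subsection{Paths in a Single Arm}

\begin{lemma} \label{lem:paths}
The paths in the three arms have the following properties.
\begin{enumerate}
\item[(a)] In $A$, the inward paths with at least four vertices are $1256$, $3589$, and $4589$. The second vertex of an outward 4-path, or of an outward 3-path in $[3,9]$, is $4$, $6$, or $7$. An outward 4-path in $[3,9]$ begins with $876$. The outward paths with at least five vertices are $87632$ and $87642$.
\item[(b)] In $B$, there is no inward 4-path. An outward path with at least four vertices begins with $65$ or $64$, or is one of $5431$, $5432$, $5421$, $7431$, $7432$, $7421$.
\item[(c)] In $C$, the inward paths with at least four vertices are $1345$ and $2345$. An outward path with at least three vertices begins with $76$, $75$, or $65$, or is one of $j21$ $(j\ge3)$, $641$, $643$, $731$, $741$, $743$. The only outward 4-path ending at $2$ is $7652$, and the only outward path with at least five vertices is $76521$.
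\end{enumerate}
\end{lemma}
\begin{proof}
The inward paths are obtained by overlapping the triples in \eqref{eq:triples}, so we consider outward paths.

In $A$, the vertex $8$ is never an inner vertex, an inner $5$ is followed by $1$ or $2$, and an inner $2$ is preceded by $8$ or $9$. Hence the first three vertices of a 4-path lie in $[3,9]$, and the middle vertex of a 3-path in $[3,9]$ is $4$, $6$, or $7$. Since $643$, $743$, and $976$ are not paths, a 4-path in $[3,9]$ begins with $876$. This applies to the first four vertices of any 5-path, and the only 3-paths starting at $6$ are $632$ and $642$.

In $B$, it suffices to note that no 3-path begins with $75$ or $76$ and that $321$ is not a path.

In $C$, the listed 3-paths are read from \eqref{eq:triples}. None of them can be continued, since $431$ and $432$ are not paths. The last two claims follow by applying the list after deleting the initial vertices of a path. \qed
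\end{proof}

\begin{lemma} \label{lem:one}
No arm contains a 6-gon.
\end{lemma}
\begin{proof}
Such a 6-gon would consist of an outward $k$-path and an inward $\ell$-path with the same two ends, where $k+\ell=8$. We apply \Cref{lem:paths}.

In $A$ and $C$, we must have $(k,\ell)=(5,3)$ or $(4,4)$. The first option needs an inward path $2j8$ in $A$ or $1j7$ in $C$. The second needs an outward 4-path from $6$ to $1$ or from $9$ to $3$ or $4$ in $A$, or one starting at $5$ in $C$. None of these exists.

In $B$, we have $k\ge5$, so the outward path starts at $6$. No inward 3-path ends at $6$, so $k=6$. But $654321$ is not a path. \qed
\end{proof}

\subsection{Restrictions From a Second Arm}

By \Cref{lem:one}, $Q$ meets at least two arms, so \Cref{lem:rules} applies.

\begin{lemma} \label{lem:AB}
Suppose that $Q$ meets $A$ and $B$.
\begin{enumerate}
\item[(a)] An inward path in $\alpha$ with at least three vertices is one of $358$, $359$, $458$, $459$, $679$. Each of these forces $\beta\subseteq\{6,7\}$, as does any inward edge from $1$ or $2$. If $3\in\beta$, then $\alpha$ has no inward edge.
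\item[(b)] If $\beta$ meets $\{6,7\}$, then an outward path in $\alpha$ with at least three vertices is one of $632$, $642$, $731$, $732$, $741$, $742$, $752$.
\item[(c)] The arc $\beta$ has at most one outward edge. If it has one and $\beta\ne76$, then $\alpha$ is an outward path in $[3,9]$, and the edge is $31$, $32$, $21$, or $41$. The last two force $\alpha\subseteq\{7,9\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inward edges of $\alpha$ come from the first four rows for $A$ in \Cref{tab:right}. In (b), its outward edges come from the last seven rows. Comparing these rows with \eqref{eq:triples} gives (a) and (b).

The possible outward edges of $\beta$ are $41$, $21$, $76$, $31$, and $32$, and no two of them form a path. No inward edge can follow $76$. The other four force $\alpha\subseteq[3,9]$. They also rule out inward edges of $\alpha$, either because $3\in\beta$ or because $\alpha\subseteq\{7,9\}$ and $b_1\in R(a_{79})$. \qed
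\end{proof}

\begin{lemma} \label{lem:BC}
Suppose that $Q$ meets $B$ and $C$.
\begin{enumerate}
\item[(a)] The arc $\beta$ has at most one inward edge. If this edge starts at $1$, $2$, or $3$, then $\gamma$ is contained in $[5,7]$, $[4,7]$, or $[3,7]$, respectively.
\item[(b)] The arc $\gamma$ has at most one outward edge. This edge is $21$ or $51$, forcing $\beta=\{7\}$, or it is $43$, $53$, or $54$, forcing $\beta\subseteq\{3,4,5,7\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every inward 3-path in $B$ ends with $23$, $57$, or $67$, and these edges have all of $C$ on their right. The five edges in (b) are those whose lines have a point of $B$ on their right, and no two of them form a path. The rest is read from \Cref{tab:right}. \qed
\end{proof}

\begin{lemma} \label{lem:CA}
Suppose that $Q$ meets $C$ and $A$.
\begin{enumerate}
\item[(a)] An inward path in $\gamma$ with at least three vertices is one of $136$, $236$, $237$, $246$, $247$. Each of these forces $\alpha\subseteq\{8,9\}$, as does any inward edge other than $23$, $56$, $57$, $67$.
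\item[(b)] An outward edge of $\alpha$ is $32$; or $65$, forcing $\gamma\subseteq[4,7]$; or one of $42$, $61$, $62$, $63$, $64$, forcing $\gamma\subseteq[5,7]$; or $98$, forcing $\gamma=\{5\}$. An outward path in $\alpha$ with at least three vertices is $632$ or $642$.
\end{enumerate}
\end{lemma}
\begin{proof}
Compare \eqref{eq:triples} with the first five rows for $C$ and the last five rows for $A$ in \Cref{tab:right}. \qed
\end{proof}

\subsection{Excluding Long Arcs}

\begin{lemma} \label{lem:five}
Every arc of $Q$ has at most four vertices.
\end{lemma}
\begin{proof}
By \Cref{lem:one}, a longer arc has exactly five vertices. It consists of an outward $k$-path and an inward $\ell$-path with $k+\ell=6$. We use \Cref{lem:paths,lem:AB,lem:BC,lem:CA} to show that it appears in \Cref{tab:five}.

Suppose that the arc is $\alpha$ and that $Q$ meets $B$. If $\beta$ meets $\{6,7\}$, then $k=\ell=3$, but the outward path ends at $1$ or $2$ and the inward path cannot start there. So $\beta\subseteq[1,5]$ and $\ell\le2$. If $\ell=2$, then $\alpha\subseteq[3,9]$, so $\alpha$ begins with $87$. This forces $\beta=\{3\}$, which rules out the inward edge. Hence $k=5$, giving the first row. If instead $Q$ meets $C$, then $(k,\ell)$ is $(3,3)$ or $(2,4)$. Joining the available paths without repeating a vertex gives the second row.

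Suppose that the arc is $\beta$. Since $\ell\le3$, we have $k\ge3$, so $Q$ avoids $A$ and meets $C$. Then $\ell\le2$. The edges $65$ and $64$ violate (E), so $(k,\ell)=(4,2)$. The inward edge starts at $1$ or $2$ and forces $\gamma\subseteq[4,7]$. Therefore the first edge is $74$, so $\gamma\subseteq\{4,5\}$ and the last edge ends at $6$. This is the third row.

Suppose that the arc is $\gamma$. If $Q$ meets $B$, then $\gamma$ is $21$ or $51$ followed by $1345$. This forces $\beta=\{7\}$, although $b_7\in R(c_{34})$. So $Q$ meets $A$, and $\ell\le3$. If $\ell=3$, then $\alpha\subseteq\{8,9\}$, which leaves only $521$ for the outward path, and $\gamma=52136$. If $\ell=2$, then the first edge forces $\alpha\subseteq\{1,3,6\}$. The inward edge starts in $[1,4]$, so it is $23$, and $\gamma=76523$. If $\ell=1$, then $\gamma=76521$.

\begin{table}[ht]
\centering
\caption{The arcs with five vertices}
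\label{tab:five}
\resizebox{\linewidth}{!}{%
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}c}
\toprule
Arc & Allowed by (E) & Separation & Inside $Q$ \\
\midrule
$\alpha=87632,\ 87642$ & $b_3$ & & $a_5$ \\
$\alpha=63289,\ 64289,\ 63589,\ 64589$ & $c_6,c_7$ & $c_{67}$ separates $a_6,a_8$ & $a_7$ \\
$\beta=74316,\ 74326,\ 74216$ & $c_4,c_5$ & $c_{45}$ separates $b_6,b_7$ & $b_5$ \\
$\gamma=52136$ & $a_9$ & & $c_4$ \\
$\gamma=76523,\ 76521$ & $a_1,a_6$ & $a_{16}$ separates $c_5,c_7$ & $c_4$ \\
\bottomrule
\end{tabular}}
\end{table}

In each row of \Cref{tab:five}, rule (E) confines the other vertices of $Q$ to the second column, and (S) allows only one of them. So $|Q|=6$, and \Cref{lem:inside} places the point in the last column inside $Q$, a contradiction. \qed
\end{proof}

\section{Polygons Meeting Two Arms} \label{sec-two}

In this section, we suppose that $Q$ meets exactly two arms. By \Cref{lem:five}, either one arc has four vertices and the other has two or three, or both arcs have three vertices.

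\subsection{The Arms $A$ and $B$}

\paragraph{Case 1: $|\beta|=4$.}
Then $\beta$ is an outward edge followed by an inward 3-path, and $\alpha$ is an outward path in $[3,9]$ by \Cref{lem:AB}(c). The path $123$ would force $\alpha\subseteq\{1,2\}$, so $\beta$ ends at $7$. By \Cref{lem:AB}(b), we have $|\alpha|=2$. Also $\alpha\ne97$, since $b_7\notin R(a_{79})$. Hence $\beta$ starts at $3$, and $b_4$ is inside the hole $Q$ by \Cref{lem:inside}.

\paragraph{Case 2: $|\beta|\le3$ and $\beta$ meets $\{6,7\}$.}
If $|\alpha|=|\beta|=3$, then the hole $Q$ has a vertex $a_i$ with $i\le7$, and $a_{i9}$ separates $\beta$. If $|\alpha|=4$, then $\alpha$ ends with a path from \Cref{lem:AB}(a), or it is a path from \Cref{lem:AB}(b) followed by an inward edge. Either way, this forces $\beta=\{6,7\}$. But $b_{67}$ separates each of those twelve paths.

\paragraph{Case 3: $|\beta|\le3$ and $\beta\subseteq[1,5]$.}
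Here $\alpha$ has at most one inward edge. It uses neither $87$ nor $54$, since these force $\beta=\{3\}$. If $|\beta|=3$, then $\beta\ne123$ as in Case 1, so $\beta$ has an outward edge. By \Cref{lem:AB}(c) and \Cref{lem:paths}(a), it follows that $3\in\beta$ and that $\alpha$ is an outward 3-path in $[3,9]$. Thus $Q$ is a hole, whether $|\beta|$ is two or three.

If $3\in\beta$, then $\alpha$ is an outward path whose second vertex is $4$, $6$, or $7$. But each of $a_{45}$, $a_{68}$, and $a_{78}$ separates $b_3$ from the rest of $B$.

So $3\notin\beta$, $|\beta|=2$, and $|\alpha|=4$. In particular, $\beta$ meets $\{1,2,4\}$. The arc $\alpha$ begins with an outward 3-path other than $876$, so it meets $[1,5]$. It must then avoid $6$, $7$, and $9$, or else $a_8$ is inside $Q$ by \Cref{lem:inside}. The only inward edge left is $45$, and $854$ is not a path. So $\alpha$ is an outward 4-path, and it begins with $843$. Now $a_5$ is inside $Q$.

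\subsection{The Arms $B$ and $C$}

Since $|\beta|\ge2$, an outward edge of $\gamma$ can only be $43$, $53$, or $54$, and there is none if $\beta$ meets $\{1,2,6\}$.

\paragraph{Case 1: $|\gamma|=4$.}
No inward 3-path can follow one of these edges without repeating a vertex. So $\gamma$ is $1345$ or $2345$, forcing $\beta\subseteq\{1,2,6\}$. Either $6\in\beta$ or $Q$ is a hole, so (S) applies to $b_{16}$ or $b_{26}$. But both lines separate $c_3$ from $c_5$.

\paragraph{Case 2: $|\beta|=4$.}
Recall that $65$ and $64$ violate (E). If $\beta$ is an outward path, then it begins with $54$ or $74$ and ends at $1$ or $2$. So $\gamma$ is an inward path in $[1,5]$. It avoids the edges $34$, $35$, and $45$, which have $b_4$ on their right, so it is a single edge starting at $1$ or $2$. By \Cref{lem:inside}, $b_6$ or $b_5$ is inside the hole $Q$.

Otherwise, $\beta$ is an outward 3-path followed by an inward edge. The 3-path ends in $[1,3]$, so $\gamma\subseteq[3,7]$. If $\gamma$ meets $\{6,7\}$, then (E) leaves only the 3-paths $421$ and $721$. Then $\gamma$ is an inward path in $[5,7]$, hence a single edge, and $b_{25}$ or $b_{27}$ separates its ends.

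If $\gamma\subseteq[3,5]$, then the inward edge of $\beta$ ends at $6$. So $\gamma$ is an inward path, and it forces $4,7\notin\beta$. The 3-path is therefore $531$, $532$, or $521$, and \Cref{lem:BC}(a) gives $\gamma=45$. This violates (E), since $b_5\in R(c_{45})$.

\paragraph{Case 3: $|\beta|=|\gamma|=3$.}
The arc $\gamma$ has an outward edge or is an inward 3-path, so it contains $3$ or $4$. If $3\in\gamma$, then the lines $c_{34}$ and $c_{35}$ give $\beta\subseteq\{1,2,3,6\}$. If $4\in\gamma$, then $c_{45}$ gives $\beta=\{1,2,6\}$ or $\beta\subseteq\{3,4,5,7\}$.

If $\beta$ contains $3$ or $4$, then the lines $b_{36},b_{37}$ or $b_{45},b_{47}$ give $\gamma=\{3,4,5\}$. Both restrictions on $\beta$ then apply and give $\beta=\{1,2,6\}$, a contradiction. Otherwise, $\beta=\{1,2,6\}$, and the lines $b_{25},b_{26}$ give $\gamma=\{1,2,3\}$. But $\gamma$ has no outward edge, and $123$ is not a path in $C$.

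\subsection{The Arms $C$ and $A$}

\paragraph{Case 1: $|\alpha|=4$.}
Suppose that $\alpha$ starts at $6$. Its first edge is outward, so $\gamma\subseteq[4,7]$. Every line $c_{ij}$ with $i\ge4$ has $a_6$ on its right, so all edges of $\gamma$ are outward. The sets $R(c_{56})$, $R(c_{57})$, and $R(c_{67})$ are too small to contain $\alpha$, so $\gamma$ is $54$, $64$, or $74$. Then $\alpha$ begins with $65$ and must be $6589$. But the edge $89$ excludes $c_5$, while the edges $64$ and $74$ of $\gamma$ exclude $a_8$.

By \Cref{lem:CA}(b), the arc $\alpha$ is therefore $1256$, $3589$, or $4589$, or it is $32$ or $42$ followed by $256$ or $289$. If it ends with $256$, then it forces $\gamma\subseteq[1,3]$. Since $c_{23}$ separates $a_2$ from $a_5$, we have $\gamma=\{1,2\}$ or $\{1,3\}$. So $Q$ is a hole, and $a_{23}$ separates $\gamma$.

If $\alpha$ ends with $89$, then $5\notin\gamma$. The edges available to $\gamma$ are $21$, $41$, $43$, $23$, and $67$, and none of them starts where another ends. So $|\gamma|=2$, and $a_7$ is inside the hole $Q$ by \Cref{lem:inside}.

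\paragraph{Case 2: $\alpha=\{8,9\}$.}
Here $|\gamma|=4$, and the line $a_{89}$ gives $5\notin\gamma$. So $\gamma$ has at most one outward edge, namely $21$, $41$, or $43$. An inward 3-path in $\gamma$ starts at $2$, since $a_8\in R(c_{13})$. It cannot follow any of these edges, so $|\gamma|\le3$, a contradiction.

\paragraph{Case 3: $|\alpha|\le3$ and $\alpha\ne\{8,9\}$.}
Here $|\gamma|\ge3$, and $\gamma$ has at most one inward edge, namely $23$, $56$, $57$, or $67$. Suppose that $\gamma$ begins with $76$, $75$, or $65$, which forces $\alpha\subseteq\{1,3,6\}$. If $\alpha=\{1,3,6\}$, then $a_{16}$ separates $\gamma$. Otherwise, $Q$ is a hole with $|\gamma|=4$ that contains $a_1$ or $a_3$, and both $a_{16}$ and $a_{36}$ separate $\gamma$.

By \Cref{lem:paths}(c), the remaining possibilities for $\gamma$ are $j21$, $j23$, $641$, $643$, $731$, $741$, and $743$. So $Q$ is a hole with $|\alpha|=3$. Each of the last five arcs forces $\alpha\subseteq[1,7]$ and is separated by every line $a_{i6}$ with $i\le5$. This leaves only two indices for $\alpha$, which is too few.

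Hence $2\in\gamma$, and the lines $c_{23},c_{24}$ give $\alpha=\{1,2,3\}$ or $\alpha\subseteq[4,7]$. The only outward edge available to $\alpha$ is $32$, and $321$ is not a path in $A$. So $\alpha$ is $123$, $456$, or $457$. The first forces $\gamma=\{1\}$. For the other two, the line $a_{56}$ gives $\gamma\subseteq[1,3]$. Then $\gamma=321$, which forces $\alpha\subseteq[1,3]$, a contradiction.

\section{Polygons Meeting Three Arms} \label{sec-three}

It remains to treat the case in which $Q$ meets every arm, so that \Cref{lem:AB,lem:BC,lem:CA} all apply. In particular, $\beta$ has at most one edge in each direction, so $|\beta|\le3$. We use twice the following consequence of (E): if $6\in\alpha$ and $\gamma\subseteq[4,7]$, then $\gamma$ has no inward edge.

\subsection{Excluding 7-Gons}

\begin{lemma} \label{lem:three}
Suppose that $Q$ meets all three arms.
\begin{enumerate}
\item[(a)] If $|\beta|=3$, then $\beta$ contains $1$ or $2$, and $|\alpha|+|\gamma|\le3$.
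\item[(b)] If $|\gamma|\ge3$, then $\alpha=\{8\}$ or $\{9\}$. If $|\gamma|=4$, then also $1\in\gamma$ and $\beta=\{7\}$.
\item[(c)] If $|\alpha|=3$, then $|\beta|=1$ or $|\gamma|=1$. If $|\alpha|=4$, then $|\beta|=|\gamma|=1$.
\end{enumerate}
Consequently, $|Q|\le6$.
\end{lemma}
\begin{proof}
(a) The two edges of $\beta$ meet at $1$ or $2$. Hence $\gamma$ is an inward path in $[4,7]$ and $\alpha$ is an outward path in $[3,9]$, and each has at most one edge by \Cref{lem:CA}. An edge of $\alpha$ is $98$ or starts at $6$, and in both cases $\gamma$ has no edge.

(b) The arc $\gamma$ has at most one outward edge, which ends at $1$, $3$, or $4$. So $\gamma$ contains an inward 3-path or an inward edge from $1$, $3$, or $4$. Either forces $\alpha\subseteq\{8,9\}$. The edge $89$ has $B$ on its right, and $98$ forces $\gamma=\{5\}$, so $|\alpha|=1$. If $|\gamma|=4$, then an outward edge is followed by an inward 3-path, which starts at $1$ or $2$. So that edge is $21$ or $51$, forcing $\beta=\{7\}$.

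(c) If $\alpha$ begins with $6i$ for some $i\le4$, then $\gamma\subseteq[5,7]$ has no edge in either direction, so $|\gamma|=1$. If $\alpha$ meets $\{3,4,6\}$ and ends with $28$, $29$, $58$, $59$, or $79$, then it forces $\beta\subseteq\{6,7\}$ and is separated by $b_{67}$, so $|\beta|=1$.

An arc with three vertices that is not of the first kind is an inward 3-path, or it is $32$, $42$, or $65$ followed by an inward edge. All such arcs are of the second kind. An arc with four vertices is $632$ or $642$ followed by $28$ or $29$, or it is $63$ or $64$ followed by an inward 3-path. It is therefore of both kinds.

If some arc has at least three vertices, then (a)--(c) give $|Q|\le6$. Otherwise, this bound is immediate. \qed
\end{proof}

\subsection{Excluding 6-Holes}

We now know that $Q$ is a 6-hole. Each of the lines $a_{i7}$ $(i\le5)$, $b_{17}$, $b_{24}$, $b_{57}$, $c_{14}$, and $c_{25}$ separates the other two arms from each other. Thus (S) gives
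\[
\alpha\subseteq[6,9],\qquad \beta\subseteq\{3,4,6,7\},\qquad \gamma\subseteq[3,7].
\]
In the same way, a vertex in the first column below excludes the points in the last column, because its line separates them from the whole third arm.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Vertex & Line & Excluded points \\
\midrule
$a_i$, \ $i\in\{6,7\}$ & $a_{i9}$ & $b_3,b_4$ \\
$a_8$ & $a_{89}$ & $c_3,c_4,c_6,c_7$ \\
$b_i$, \ $i\in\{3,4\}$ & $b_{i7}$ & $c_3,c_4,c_5$ \\
$b_6$ & $b_{67}$ & $a_8,a_9$ \\
$c_i$, \ $i\in[3,6]$ & $c_{i7}$ & $a_6$ \\
\bottomrule
\end{tabular}
\end{center}
If $a_8\in Q$, then $\gamma=\{5\}$, and so $Q\subseteq\{a_7,a_8,a_9,b_7,c_5\}$. If $a_6\in Q$, then $\gamma=\{7\}$, and so $Q\subseteq\{a_6,a_7,a_9,b_6,b_7,c_7\}$, where $b_6$ excludes $a_9$. Both cases give $|Q|\le5$.

Hence $\alpha\subseteq\{7,9\}$, and \Cref{lem:three} gives $|\beta|\le2$ and $|\gamma|\le3$. If $|\gamma|=3$, then $\alpha=\{9\}$ and $\gamma$ meets $[3,5]$, so $\beta=\{7\}$ and $|Q|=5$. Otherwise, each arc must have two vertices. But $\alpha=\{7,9\}$ also gives $\beta=\{7\}$. This last contradiction proves \Cref{thm:lower}, and together with \Cref{thm:upper} it proves \Cref{thm:23}. \qed

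\section{Related Work} \label{sec-related}

The closest work is \cite{kph}, where $P$ was found by combining a SAT solver with local search. Holes in a given set can also be detected with the algorithm of Dobkin, Edelsbrunner, and Overmars~\cite{deo}. Another way to reduce the trust placed in a computation is formal verification, which Subercaseaux et al.~\cite{lean} applied to the proof that 30 points contain a 6-hole.

Several of our tools are standard. Splitting a convex polygon into two monotone paths goes back to the cups and caps of Erd\H{o}s and Szekeres~\cite{es}, and Szekeres and Peters~\cite{sp} detect such paths through the orientations of consecutive triples. Describing a point set by its orientations is the order type viewpoint of Goodman and Pollack~\cite{gp}. Point sets made of three separated parts are also familiar from work on rectilinear crossing numbers~\cite{three}. Our contribution is the decomposition of $P$ and the argument built on it.

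\section{Conclusion and Future Work} \label{sec-conclusion}

We proved by hand that the 23 points of Krapivin, Przybocki, and Heule contain no 6-hole and no 7-gon. The proof rests on the fact that each of three arms can be cut off by a line. This reduces the problem to short paths within the arms and to the way their lines divide the remaining points.

Two computations remain behind \Cref{thm:23}. The first is the search that produced $P$. It is not needed to check the proof, but it would be interesting to derive a witness from a rule. The second is the proof of \Cref{thm:upper}, for which we know of no argument that avoids a computer.

\end{document}
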